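# Certifying Test-Time Committees from Deployment Logs Alone: Matching Bounds for Cooperative Games of Interaction Order $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time committee votes on each agent's action and sometimes departs from a reference policy. We ask how tightly the resulting loss of team value can be certified from deployment logs, with no critic, no resettable simulator and no episodes of the reference. There are $n$ agents, the horizon is $H$, and team rewards lie in $[0,1]$. Action values have *interaction order* $d$: they are sums of unknown terms, of any sign and size, each involving at most $d$ agents. The case $d=n$ is unrestricted.

From action logs, under any dependence between agents, we give a certificate built from the failure probability of the least reliable coalition of $d^2$ agents. For every law of the logs, it is within an absolute factor of the best certificate valid for order-$d$ games that may have unlogged state.

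Our main result concerns logs that also contain returns. Suppose that agents fail independently given the observation, with known probabilities at most $g\le 1/2$, and that the order condition holds along the interpolation from controller to reference. We determine the minimax slack of a certificate from $m$ episodes, over all finite state spaces, up to one absolute factor in the slack and another in $g$. If $n\ge2d^2$, $gd^2\le1$ and $gd^2H$ is large, slack $H/10$ takes $(n/d^2)^{\Theta(gd^2H)}$ episodes, against $e^{\Theta(gnH)}$ for unrestricted games. Without independence, returns improve the minimax slack by at most a constant factor as long as $m\le e^{gn/8}/(2H)$.

## 1 Introduction

Voting over several advisors is a common way to spend compute at test time (Wang et al., 2023). The manuscript *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL* (Anonymous; henceforth ITG) asks how much team value such a committee can lose relative to a reference policy. It gives three certificates, $C_0\ge C_1\ge C_2$. The first uses only logs and charges the whole remaining horizon for every agent's failure. The other two require reference action values, which ITG obtains by dynamic programming or resettable rollouts. Doing without resets in non-tabular environments is left to future work there.

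**Problem.** What is the tightest certificate that can be computed from the deployed controller's own episodes?

**Why team size is the obstacle.** If each decision departs from the reference independently with probability $g$, an episode contains about $gnH$ departures. In a large team the logs contain no reference trajectory. Importance sampling then needs exponentially many episodes, and $C_0$ is vacuous.

**What structure is used.** We use the representation behind coordination graphs: the action value is a sum of terms involving at most $d$ agents each. The certifier knows $d$ and the range of the *team* reward. The interaction graph may be complete, and the terms may cancel heavily, so bounding them one by one gives nothing useful.

**What action logs determine.** In an order-$d$ game, the worst-case loss is within a constant factor of the loss in a game that watches only $d^2$ agents per step and stops paying once a watched agent fails. This holds for every dependence between the agents' failures.

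**What returns add.** For independent failures, we expand the reference value in a power series around the deployed controller. Up to a factor $H\cdot O(1)^k$, the $k$th coefficient has standard error at most $(gnH/k)^{k/2}/\sqrt m$ and size at most $(gd^2H/k)^k$. Our certificate estimates a coefficient when its error bound is below its size bound, and otherwise pays the size bound. With one refinement for $k>H$, this rule is minimax optimal up to the two absolute factors above.

**Contributions.** First, we show that all three ITG certificates can become vacuous as $n$ grows, even at order two and with exact values (Proposition 1). Second, we characterize the optimal action-log certificate within an absolute factor, for every law of the logs, when part of the state may be unlogged (Theorem 1). Third, and mainly, we prove matching bounds for certification from returns, for independent committees under the interpolated order condition (Theorem 2). Proposition 2 shows that independence is needed.

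## 2 Related Work

Table 1 compares the neighboring methods by what they require and what they provide.

**Value factorization.** Additive values (Sunehag et al., 2018) have order one, and pairwise coordination graphs (Guestrin et al., 2001; Böhmer et al., 2020) have order two. Those works compute or learn the factors. We use only their existence.

**Off-policy evaluation.** Importance sampling gives valid confidence bounds (Thomas et al., 2015), and its exponential variance is unavoidable in general (Jiang & Li, 2016). Swaminathan et al. (2017) construct unbiased weights for additive slate rewards. Cortez-Rodriguez et al. (2023) do so for low-order network interference. For $H=1$ and without truncation, our weights are of their form.

**Expansions in the policy.** Tang et al. (2020) study Taylor expansions of policy value. Liu & Xiong (2026) bound the remainder of a multi-agent expansion by the tail of an exponential series in the total policy change, whose analogue here is $gnH$. The expansion is therefore not new. We show that $gd^2H$ can replace $gnH$ in the remainder, and we prove a lower bound for all procedures. Balancing analytic bias bounds against variance is familiar from population recovery (Polyanskiy et al., 2017; De et al., 2020).

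**Bounded polynomials.** The exponent in $d^2$ goes back to Nisan & Szegedy (1994). Kulkarni & Tal (2016) and Anshu et al. (2021) bound fractional block sensitivity by the squared approximate degree. Lemma 1 is a real-valued, multi-action version of that bound, and its proof follows the composition argument of Anshu et al. Lovett & Zhang (2023) study related certificates for bounded functions.

| Line of work | Requires | Provides in our setting |
|---|---|---|
| ITG, $C_0$ | action logs | a bound linear in $n$ |
| ITG, $C_1$ and $C_2$ | exact values or resets | bounds that can diverge at order two |
| Importance sampling | returns | variance up to $e^{\Theta(gnH)}$ |
| Low-order unbiased weights | returns, order $d$ | one-step estimates, without truncation |
| Policy expansions | returns | remainder governed by $gnH$ |
| **This work** | **logs, order $d$** | **upper and lower bounds matching up to constants** |

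Table 1: Requirements and guarantees of neighboring methods.

## 3 Problem Setup

We follow the clean regime of ITG, in which endorsement executes the reference action, and we scale rewards to $[0,1]$. We also allow random rewards and partly unlogged states.

**Definition 1** (Instance). A game has $n$ agents, finite state and action sets, and steps $t=0,\dots,H-1$. Joint action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r_t(s,a)$, and a next state with law $P_t(\cdot\mid s,a)$. The logged observation is a function $o=o(s)$, possibly $s$ itself.

An *instance* is a game with a deterministic reference $a^{\rm ref}(t,o)$ and a controller $\pi^{\rm ctrl}(\cdot\mid t,o)$. Writing $J$ for expected return, the loss and the failure set are
$$L=J(\pi^{\rm ref})-J(\pi^{\rm ctrl}),\qquad F_t=\{i:a_{t,i}\ne a_i^{\rm ref}(t,o_t)\}.$$
The certifier knows both policies.

**Definition 2** (Order of a function). A function $f$ of the joint action has *order* $d$ if it is a sum of functions that each depend on at most $d$ coordinates.

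For complex vectors $q_1,\dots,q_n$, each summing to one, put $f(q)=\sum_a f(a)\prod_iq_i(a_i)$. If $f$ has order $d$ and each $q_i$ is a polynomial of degree at most $\ell$ in some parameters, then $f(q)$ has degree at most $d\ell$ in them.

**Definition 3** (Order of an instance). For $z\in[0,1]$, let $\pi_z$ draw the controller's joint action and then reset each coordinate to the reference independently with probability $z$. An instance has *order* $d$ if every $Q_t^{\pi^{\rm ref}}(s,\cdot)$ has order $d$. It has *uniform order* $d$ if every $Q_t^{\pi_z}(s,\cdot)$ does, for all $z\in[0,1]$.

Throughout, $1\le d\le n$. Every instance has uniform order $n$. Each of the following gives uniform order $d$:

- Every $r_t(s,\cdot)$ and $P_t(s'\mid s,\cdot)$ has order $d$. Degree-$d$ polynomials in weighted averages of action features are an example.
- Agents have independent local dynamics, both policies act independently on local states, and the mean reward is a sum of terms involving at most $d$ agents.

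**Definition 4** (Independent committee). A controller is *$g$-independent* if, given $(t,o)$, the agents' actions are independent and each failure probability $g_{t,i}(o)$ is at most $g$. The advisors voting on a single agent's action may be arbitrarily correlated.

**Definition 5** (Optimal certificates). The *profile* of an instance consists of its two policies and the law of $(o_t,a_t)_{t<H}$ under the controller. Let $\mathcal C_d^{\rm opt}$ be the supremum of $L$ over order-$d$ instances with a given profile. This is the smallest valid certificate based on that profile.

A *full log* consists of the observations, actions and rewards of $m$ independent controller episodes. A statistic $\widehat C$ of the full log has *slack* $w$ on a class of instances if, for every instance in the class,
$$\mathbb P(L\le\widehat C\le L+w)\ge1-\delta .$$
The *minimax slack* is the infimum of such $w$ over all, possibly randomized, statistics.

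## 4 Team-Size Dependence of Coordinate Certificates

For a one-step game with mean reward $f$, the tightest ITG certificate is
$$C_2=\sum_i\mathbb E\big[f(a_{<i},a^{\rm ref}_{\ge i})-f(a_{\le i},a^{\rm ref}_{>i})\big]_+ .$$
Remark 4 of ITG leaves unresolved whether $C_2$ can exceed the return range. It can, by the classical unboundedness of triangular truncation (Kwapień & Pełczyński, 1970).

**Proposition 1** (Divergence at order two). *For every even $n$ and $g\in(0,1]$, some one-step, order-two instance with a $g$-independent controller has $C_2\ge g^2(\ln n-1)/(2\pi)$.*

*Proof.* Let $n=2\nu$. Order the binary actions as $x_1,y_1,\dots,x_\nu,y_\nu$, with reference zero and independent Bernoulli$(g)$ controller actions. Put
$$f=\frac12-\frac1{2\pi\nu}\sum_{i,j=1}^\nu\frac{y_ix_j}{i-j+1/2}.$$
The numbers $1/(l+1/2)$, $l\in\mathbb Z$, are the Fourier coefficients of a function of modulus $\pi$. The matrix therefore has norm at most $\pi$, and $f\in[0,1]$. The coordinates $y_i$ alone give
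$$C_2\ge\frac{g^2}{2\pi\nu}\sum_i\sum_{j\le i}\frac1{i-j+1/2}\ge\frac{g^2}{2\pi\nu}\sum_i\ln(2i)\ge\frac{g^2}{2\pi}(\ln n-1).\qquad\square$$

Theorem 1 certifies $L\le20g$ for these instances, for every $n$ and without any value information.

## 5 Bounded Low-Order Values

We use the Markov brothers' inequality (Rivlin, 1990). If a polynomial $p$ of degree at most $D$ satisfies $|p|\le1$ on $[0,1]$, then
$$|p^{(k)}(y)|\le2^kT_D^{(k)}(1)\qquad(0\le y\le1,\ k\ge0),\tag{1}$$
where $T_D$ is the Chebyshev polynomial. Complex coefficients are allowed: multiply by a phase and take the real part. If $p$ maps $[0,1]$ into $[0,1]$, applying (1) to $2p-1$ gives $|p'|\le D^2$ on $[0,1]$.

**Lemma 1** (Per-agent prices). *Let $f$ have order $d$ and values in $[0,1]$, and fix $a^0$. There are $c_i\ge0$ with $\sum_ic_i\le\pi^2d^2/4$ such that, for every $a$,*
$$f(a^0)-f(a)\le\sum_{i:a_i\ne a_i^0}c_i .$$

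The proof is in Appendix A.1.

For an independent controller, $\pi_z$ at a fixed $(t,o)$ is the product of the vectors $(1-z)\pi_i^{\rm ctrl}+z\pi_i^{\rm ref}$. This formula defines $\pi_z$ for complex $z$ as well.

**Lemma 2** (Complex growth). *For a $g$-independent controller, a complex-valued $f$ of order $d$, and $z\in\mathbb C$,*
$$|f(\pi_z)|\le M(|z|)\,\|f\|_\infty,\qquad M(\rho)=\exp\min\{2gn\rho,\ 2gd^2\rho,\ 2d\sqrt{g\rho}\}.$$

*Proof.* Each factor of $\pi_z$ has $\ell_1$ norm at most $1+2g|z|$, which gives the first bound.

For the others, normalize $\|f\|_\infty=1$ and set $q_i(y)=\pi_i^{\rm ref}+(y/g)(\pi_i^{\rm ctrl}-\pi_i^{\rm ref})$. These are probability vectors for $y\in[0,1]$. Hence $p(y)=f(q(y))$ has degree at most $d$ and $|p|\le1$ on $[0,1]$. Expanding at $y=g$ and using (1),
$$|f(\pi_z)|=|p(g-gz)|\le T_d(1+2g|z|)\le\cosh\big(2d\sqrt{g|z|}\big).$$
Finally, $\cosh x\le\min\{e^{x^2/2},e^x\}$ for $x\ge0$. $\square$

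The remaining lower bounds all use the following Fejér polynomial, whose properties are checked in Appendix A.2.

**Lemma 3** (Failure detector). *For every $D\ge1$ there is a $D^2$-Lipschitz polynomial $\varphi_D:[0,1]\to[0,1]$ of degree at most $D$ with*
$$\varphi_D(0)=0,\qquad\varphi_D(y)\ge\frac{D^2y}{8+D^2y}.$$

## 6 Coalition Characterization for Action Logs

Define
$$\beta_t=\max_{I\subseteq[n],\ |I|\le d^2}\mathbb P(F_t\cap I\ne\emptyset\mid t,o_t),\qquad \Gamma_h=\sum_{t\le h}\beta_t,\qquad B_d=\sum_{h=0}^{H-1}\mathbb E\min\{1,\Gamma_h\},$$
with expectations under the controller. The quantity $B_d$ depends only on the profile.

**Theorem 1** (Coalition characterization). *Allow any dependence between the agents' actions.*

(a) **Validity.** *Every instance of order $d$ satisfies $|L|\le5B_d$.*

(b) **Optimality at every profile.** *Every profile is shared by an order-$d$ instance, with one additional unlogged state bit, for which $L\ge B_d/10$. Hence*
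$$B_d/10\le\mathcal C_d^{\rm opt}\le5B_d .$$

*Proof.* (a) Fix $(t,s)$. Apply Lemma 1 to $f=Q_t^{\pi^{\rm ref}}(s,\cdot)/(H-t)$ at the reference action, and write $c(F)=\sum_{i\in F}c_i$. An action with failure set $F$ lowers $f$ by at most $\min\{1,c(F)\}$.

If $c\ne0$, draw $d^2$ agents independently with probabilities proportional to $c$. They meet a fixed set $F$ with probability at least
$$1-e^{-4c(F)/\pi^2}\ge\tfrac14\min\{1,c(F)\}.$$
Averaging over $F_t$ gives the following bound, which also holds if $c=0$:
$$\mathbb E\big[V_t^{\pi^{\rm ref}}(s_t)-Q_t^{\pi^{\rm ref}}(s_t,a_t)\mid s_t\big]\le4(H-t)\beta_t .$$

Let $\tau$ be the first $t$ with $\Gamma_t>1$, or $H$ if there is none. Consider the policy that follows the controller before $\tau$ and the reference from $\tau$ on. By the performance-difference identity (Kakade & Langford, 2002), it loses at most $4\,\mathbb E\sum_{t<\tau}(H-t)\beta_t$ relative to the reference. Its value exceeds the controller's by at most $\mathbb E(H-\tau)$. With $\Gamma_{-1}=0$, both
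$$\sum_{t<\tau}(H-t)\beta_t=\sum_{h<H}\Gamma_{\min\{h,\tau-1\}}\qquad\text{and}\qquad H-\tau=\sum_{h<H}\mathbf 1\{\Gamma_h>1\}$$
are at most $\sum_h\min\{1,\Gamma_h\}$. Thus $L\le5B_d$. Replacing each reward $r$ by $1-r$ gives the bound on $-L$.

Part (b) is proved in Appendix A.3. $\square$

*Remark 1.* The certificate is the mean of a per-episode statistic in $[0,H]$, so Hoeffding's inequality makes it a finite-sample certificate. Also, $\beta_t$ is at most the sum of the $d^2$ largest marginal failure probabilities, whereas $C_0$ sums all $n$ of them. This does not contradict ITG's counterexample to marginal certification, which concerns sums of unilateral value gaps.

**Corollary 1** (Committee size independent of team size). *In an order-$d$ instance, suppose each agent receives $N$ conditionally independent votes, each for the reference action with probability at least $\frac12+\gamma$, and a strict majority is always executed. Then $N\ge\ln(5d^2H/\varepsilon)/(2\gamma^2)$ ensures $L\le\varepsilon H$.*

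*Proof.* Hoeffding's inequality gives $\beta_t\le d^2e^{-2\gamma^2N}$, so $B_d\le H^2d^2e^{-2\gamma^2N}$. $\square$

## 7 Minimax Finite-Sample Certificate from Returns

Put $\bar m=m/\ln(1/\delta)$. For $x>0$, define
$$b_k(x)=\frac{xH}{k}\min\Big\{n,\ d^2,\ \frac{d^2H}{k}\Big\},$$
$$\Psi(x)=\max_{1\le k\le dH}\ \min\Big\{1,\ \ b_k(x)^k,\ \ \frac1{\sqrt{\bar m}}\Big(\frac{xnH}{k}\Big)^{k/2}\Big\}.$$

**Theorem 2** (Minimax slack). *Let $0<g\le1/2$ and $0<\delta\le1/8$. Let $w^*$ be the minimax slack over instances with $n$ agents, horizon $H$, uniform order $d$ and a $g$-independent controller, with arbitrary finite state and action sets.*

(a) **Upper bound.** *If $m\ge9\ln(1/\delta)$, then $w^*\le17H\,\Psi(22g)$.*

(b) **Lower bound.** *For every $m\ge1$, $w^*\ge\frac H8\,\Psi(10^{-5}g)$. This holds even with binary actions, fully logged states, and mean rewards and transition probabilities of order $d$.*

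The upper bound is attained by the following certificate, or by the constant $H$ when $\Psi(22g)=1$.

**Definition 6** (Truncated-weight certificate). For an episode with return $R$, define $\xi_{t,i}$ and $\sigma_k$ by
$$\xi_{t,i}=\frac{\mathbf 1\{i\notin F_t\}}{1-g_{t,i}(o_t)}-1,\qquad\prod_{t,i}(1+z\xi_{t,i})=\sum_k\sigma_kz^k .$$
Form $K=\lceil8\ln(1/\delta)\rceil$ disjoint blocks of $m_0=\lfloor m/K\rfloor$ episodes. Set
$$A_k=\big(e^2b_k(g)\big)^k,\qquad S_k=\frac1{\sqrt{m_0}}\Big(\frac{2e\,gnH}{k}\Big)^{k/2},\qquad\Delta=H\sum_{k=1}^{dH}\min\{A_k,S_k\}.$$
Let $\mathcal K=\{1\le k\le dH:S_k\le A_k\}$. The certificate $\widehat C$ is $2\Delta$ plus a median of the $K$ block averages of $R\sum_{k\in\mathcal K}\sigma_k$.

Computing it takes $O(dnH^2)$ arithmetic operations per episode, whatever the number of states.

*Proof of Theorem 2(a).* **Expansion.** For $z\in[0,1]$, the product in Definition 6 is the likelihood ratio of $\pi_z$ to the controller. Therefore
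$$J(\pi_z)=\sum_k\theta_kz^k,\qquad\theta_k=\mathbb E[R\sigma_k],\qquad L=\sum_{k\ge1}\theta_k .$$

**Size of the coefficients.** Extend the values to complex $z$ through
$$V_H^z=0,\qquad Q_t^z=r_t+P_tV_{t+1}^z,\qquad V_t^z(s)=Q_t^z(s,\pi_z).$$
These are polynomials in $z$. Functions of order $d$ form a linear space, which contains $Q_t^z(s,\cdot)$ for all $z\in[0,1]$. It therefore contains every coefficient of that polynomial, and its value at every complex $z$.

Two consequences follow. Each step of the recursion raises the degree in $z$ by at most $d$, so $\theta_k=0$ for $k>dH$. Also, Lemma 2 gives $\|V_t^z\|_\infty\le M(|z|)(1+\|V_{t+1}^z\|_\infty)$, so $|J(\pi_z)|\le HM(|z|)^H$.

Cauchy's estimate now gives $|\theta_k|\le H\rho^{-k}M(\rho)^H$ for every $\rho>0$. The choices $\rho=k/(2gnH)$, $\rho=k/(2gd^2H)$ and $\rho=k^2/(gd^2H^2)$ yield
$$\frac{|\theta_k|}{H}\le\min\Big\{\frac{2e\,gnH}{k},\ \frac{2e\,gd^2H}{k},\ \frac{e^2gd^2H^2}{k^2}\Big\}^k\le A_k .$$

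**Second moments.** Given the past, including the current state and the earlier agents' actions, $\xi_{t,i}$ has mean zero and variance $g_{t,i}/(1-g_{t,i})\le2g$. Hence
$$\mathbb E\prod_{t,i}|1+z\xi_{t,i}|^2\le e^{2gnH|z|^2}.$$
Average over the circle $|z|^2=k/(2gnH)$. Parseval's identity gives $\mathbb E\sigma_k^2\le(2e\,gnH/k)^k$.

**Confidence.** In a block average, each $k\in\mathcal K$ contributes root mean square error at most $HS_k$. Each omitted $k$ contributes bias at most $HA_k$. The total root mean square error is thus at most $\Delta$, and the block is within $2\Delta$ of $L$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $2\Delta$ except with probability $e^{-K/8}\le\delta$. So $\widehat C$ has slack $4\Delta$.

We have $m_0\ge\bar m/18$ and $\sum_k\min\{A_k,S_k\}\le\max_k2^k\min\{A_k,S_k\}$. Since $2e^2$ and $8e$ are below $22$, it follows that $4\Delta\le17H\Psi(22g)$ whenever $\Psi(22g)<1$. Otherwise the constant certificate $H$ has slack $2H$. $\square$

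The proof of part (b) is in Appendix A.4. It splits the decisions among $k$ hidden detectors and pays a reward whose bias is the product of their centered outputs. Under the controller, each detector's conditional mean fluctuates around zero. Under the reference, all $k$ means are displaced at once.

**Corollary 2** (Number of episodes). *Take $\delta=1/8$ in Theorem 2 and put $\Lambda=gd^2H$. If $n\ge2d^2$ and $gd^2\le1$, then $(n/d^2)^{O(1+\Lambda)}$ episodes suffice for slack $H/10$. Once $\Lambda$ exceeds an absolute constant, $(n/d^2)^{\Omega(\Lambda)}$ are necessary. For $d=n$ and $gnH$ above an absolute constant, the number is $e^{\Theta(gnH)}$.*

*Proof.* For $k\ge44\Lambda+8$ we have $b_k(22g)^k\le2^{-8}<1/170$. For smaller $k$, we have $(22gnH/k)^k\le e^{9\Lambda}(n/d^2)^{44\Lambda+8}$. This proves sufficiency.

For necessity, take $k=\lfloor10^{-5}\Lambda\rfloor\le H$. It gives $\Psi(10^{-5}g)=1$ whenever $\bar m\le(n/d^2)^k$.

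For $d=n$ we have $b_k(x)=xnH/k$. Use $(22gnH/k)^k\le e^{9gnH}$ for the upper bound and $k=\lfloor10^{-5}gnH/2\rfloor$ for the lower bound. $\square$

When $\Lambda$ is small, each further factor of $n$ in the number of episodes buys one more power of $\Lambda$, in the following sense.

**Corollary 3** (Staircase). *In Theorem 2, fix $H,d,g,\delta$ with $22\Lambda\le1$, and an integer $1\le k\le H$. Let $m=\lfloor n^\alpha\rfloor$ with $k-1<\alpha<k$. For all sufficiently large $n$,*
$$\frac H8\Big(\frac{10^{-5}\Lambda}{k}\Big)^k\le w^*\le17H\Big(\frac{22\Lambda}{k}\Big)^k .$$

*Proof.* The sampling term of $\Psi$ at index $j$ tends to zero for $j<k$ and to infinity for $j\ge k$. At both arguments, $b_j$ is at most one and nonincreasing in $j$. So the maximum is eventually $b_k^k$. $\square$

ITG also allows an agent's failure probability to depend on the earlier agents' actions. For that class the staircase disappears.

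**Proposition 2** (Prefix-dependent committees). *Let $g\le1/2$, $\delta\le1/8$ and $1\le m\le e^{gn/8}/(2H)$. Consider instances of uniform order $d$ in which each failure probability, given the observation and the earlier agents' actions, is at most $g$. Their minimax slack lies between $\frac1{136}H\min\{1,gd^2H\}$ and $10H\min\{1,gd^2H\}$.*

*Proof.* Theorem 1 gives $|L|\le5H\min\{1,gd^2H\}$, so that constant is a certificate with the stated slack. The lower bound is in Appendix A.5. $\square$

## 8 Discussion, Limitations, and Deployment Scope

The bounds identify scaling laws, and their numerical constants are far apart. In Theorem 2 the constant multiplying $g$ enters a $k$th power. For majority votes of fixed accuracy above one half, a constant factor in $g$ corresponds to a constant number of extra advisors.

The order $d$ is an assumption supplied by the user, and we do not test it from the logs. Theorem 2 also needs known failure probabilities of at most $1/2$. It therefore applies to sampled votes and excludes a controller that departs from the reference deterministically.

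The lower bound in Theorem 1 uses unlogged state. The lower bound in Theorem 2 uses random rewards and either unlogged state or a large state space. Small, fully observed games may admit better certificates.

Our certificates bound the total loss directly. They do not produce the per-decision value bounds that ITG uses for risk attribution. If the reference itself can be run, ordinary Monte Carlo estimates $L$ without any order assumption.

# A Proofs and Additional Details

## A.1 Per-agent prices

*Proof of Lemma 1.* By linear programming duality, the least possible $\sum_ic_i$ equals the maximum of $\sum_{a\ne a^0}w_a(f(a^0)-f(a))$ over weights $w\ge0$ satisfying $\sum_{a:a_i\ne a_i^0}w_a\le1$ for every $i$. A maximizing vertex has rational coordinates. Let $W$ be a common denominator, and list each $a$ exactly $Ww_a$ times. In the resulting list $a^1,a^2,\dots$, each agent differs from $a^0$ in at most $W$ entries.

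Put $\ell=\lceil\pi\sqrt W/2\rceil$ and
$$\psi(x)=\tfrac12\Big(1-T_\ell\big(1-2x\sin^2(\pi/(2\ell))\big)\Big).$$
Then $\psi(0)=0$, $\psi(1)=1$, and $0\le\psi\le1$ on $[0,W]$. Also $\psi(x)/x$ is a polynomial of degree $\ell-1$.

For a Boolean vector $y$ indexed by the list, define
$$x_i=\sum_{j:a_i^j\ne a_i^0}y_j,\qquad q_i(y)=(1-\psi(x_i))\,\mathbf 1_{a_i^0}+\frac{\psi(x_i)}{x_i}\sum_{j:a_i^j\ne a_i^0}y_j\,\mathbf 1_{a_i^j},$$
where $\mathbf 1_a$ is the point mass at $a$. Each $q_i(y)$ is a probability vector of degree at most $\ell$ in $y$. Thus $f(q(y))$ lies in $[0,1]$ and has degree at most $d\ell$. It equals $f(a^0)$ at $y=0$ and $f(a^j)$ at the $j$th unit vector.

Let $p(x)$ be its mean when the $y_j$ are independent Bernoulli$(x)$. This polynomial maps $[0,1]$ into $[0,1]$ and has degree at most $d\ell$. Hence
$$\sum_j\big(f(a^0)-f(a^j)\big)=-p'(0)\le d^2\ell^2 .$$
Divide by $W$ and let $W\to\infty$ through common denominators. $\square$

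## A.2 Failure detector

*Proof of Lemma 3.* For $y=\sin^2x$ with $0\le x\le\pi/2$, put
$$\varphi_D(y)=1-\Big(\frac{\sin((D+1)x)}{(D+1)\sin x}\Big)^2=\frac2{(D+1)^2}\sum_{j,l=0}^D\sin^2((j-l)x).$$
The two expressions show that $0\le\varphi_D\le1$ and $\varphi_D(0)=0$. Since $\sin^2(jx)=\frac12(1-T_j(1-2y))$, the degree is at most $D$. Markov's inequality gives the Lipschitz bound.

If $x\le\pi/(2D)$, use $|\sin v|\ge2|v|/\pi$ for $|v|\le\pi/2$, and $\sum_{j,l}(j-l)^2=(D+1)^2D(D+2)/6$. They give $\varphi_D(y)\ge4D^2x^2/(3\pi^2)\ge D^2y/8$.

Otherwise $D\ge2$ and $Y=D^2y\ge D^2\sin^2(\pi/(2D))\ge2$. Then $1-\varphi_D(y)\le1/Y\le8/(8+Y)$. $\square$

## A.3 Witness for every profile

*Proof of Theorem 1(b).* Take any instance with the given profile. Keep its policies and state dynamics, and add an unlogged flag that starts alive. Let $I(t,o)$ attain the maximum defining $\beta_t$. At step $t$, a live flag dies permanently, using fresh randomness, with probability
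$$\varphi_d\big(|F_t\cap I(t,o_t)|/d^2\big).$$
Replace the reward by the indicator that the flag is alive after this update.

The profile is unchanged, and the reference earns $H$. Its action value is $(H-t)(1-\varphi_d(\cdot))$ in live states and zero otherwise, so the instance has order $d$. If $\tau$ is the step at which the flag dies under the controller, then $L=\sum_{h<H}\mathbb P(\tau\le h)$.

By Lemma 3, a live flag dies with probability at least $1/9$ whenever $F_t$ meets $I(t,o_t)$. Thus $\mathbb E[\beta_t\mathbf 1\{\tau\ge t\}]\le9\,\mathbb P(\tau=t)$, and
$$\mathbb E\min\{1,\Gamma_h\}\le\mathbb P(\tau\le h)+\sum_{t\le h}\mathbb E[\beta_t\mathbf 1\{\tau\ge t\}]\le10\,\mathbb P(\tau\le h).$$
Sum over $h$. $\square$

## A.4 Minimax lower bound

*Proof of Theorem 2(b).* Fix $1\le k\le dH$. Actions are binary, the reference plays zero, and the controller plays independent Bernoulli$(g)$ actions. The state is unlogged until the last step of the proof.

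**Step 1: allocate decisions to $k$ detectors.** Let $T=\lceil H/2\rceil$ if $k\le d\lceil H/2\rceil$, and $T=H$ otherwise. Put
$$q=\lceil k/T\rceil\le d,\qquad h=\max\{1,\lfloor T/k\rfloor\},\qquad\nu=\lfloor n/q\rfloor,\qquad D_0=\lfloor d/q\rfloor .$$
Each detector watches $\nu$ agents during $h$ of the first $T$ steps. If $k\le T$, the detectors receive disjoint time intervals. If $k>T$, at most $q$ detectors share a step and watch disjoint sets of agents. No decision is watched twice.

In the first case $q=1$ and $h\ge H/(4k)$. In the second, $q\le4k/H$, so $\nu\ge nH/(8k)$ and $D_0\ge dH/(8k)$. In both cases,
$$gh\nu\ge\frac{gnH}{8k},\qquad gh\min\{\nu,D_0^2\}\ge\frac{b_k(g)}{64}.\tag{2}$$

**Step 2: one step of a detector.** Let $D=\min\{D_0,\lfloor\sqrt\nu\rfloor,\lceil3/\sqrt g\rceil\}$ and $\mu=gD^2\le16$. Let $X$ be the fraction of $\nu$ agents that fail, and put $Y=D^2X$. Then $\mathbb EY=\mu$ and $\operatorname{Var}Y\le\mu^2/(g\nu)\le\mu$.

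Set $\kappa=\mathbb E\varphi_D(X)$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\kappa\ge\frac{(\mathbb EY)^2}{\mathbb E[Y(8+Y)]}\ge\frac\mu{9+\mu}\ge\frac\mu{25},\qquad\operatorname{Var}\varphi_D(X)\le\operatorname{Var}Y\le\frac{625\kappa^2}{g\nu}.\tag{3}$$

**Step 3: a centered output.** Each detector has a flag that starts alive. At each of its $h$ steps, a live flag dies permanently with probability $\lambda\varphi_D(X)$, using fresh randomness. Choose the largest $\lambda\in(0,1]$ for which $p=(1-\lambda\kappa)^h\ge1/2$. The output of detector $j$ is
$$Z_j=\mathbf 1\{\text{flag }j\text{ survives}\}/p-1\in[-1,1].$$

Under the reference, $Z_j$ equals $u=1/p-1$, and $u\ge h\lambda\kappa$. By the choice of $\lambda$, either $u=1$ or $\lambda=1$. If $D=\lceil3/\sqrt g\rceil$, then $\mu\ge9$, so $\kappa\ge1/2$ and $u=1$. Otherwise $D^2\ge\min\{\nu,D_0^2\}/4$. With (2) and (3), this gives
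$$u\ge\min\{1,\ b_k(g)/6400\}.\tag{4}$$

Let $U_j=\mathbb E[Z_j\mid\text{all actions}]$. Under the controller, the $U_j$ are independent and have mean zero. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. Hence
$$\mathbb EU_j^2\le4h\lambda^2\operatorname{Var}\varphi_D(X)\le\frac{2500u^2}{gh\nu}\le v,\qquad\text{where }v=\frac{20000\,u^2k}{gnH}.\tag{5}$$

**Step 4: two games.** Put $\varepsilon=\frac14\min\{1,(\bar mv^k)^{-1/2}\}$. In game $\pm$, after the flag updates at step $T-1$, draw a bit that equals one with probability $\frac12(1\pm\varepsilon\prod_jZ_j)$. Pay this same bit at every step from $T-1$ to $H-1$, and pay zero earlier.

Each transition probability and mean reward is a linear combination of products of at most $q$ functions of order $D$. It therefore has order $qD\le d$. The two losses are
$$L_\pm=\pm\tfrac12(H-T+1)\,\varepsilon u^k .$$

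Given the actions, the bit has mean $\frac12(1\pm x)$, where $x=\varepsilon\prod_jU_j$. The KL divergence between these two Bernoulli laws is $x\ln\frac{1+x}{1-x}\le3x^2$. By (5), the divergence between the two full logs is at most
$$3m\varepsilon^2v^k\le\tfrac3{16}\ln(1/\delta).$$

The Bretagnolle–Huber inequality (Tsybakov, 2009) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here that is at least $\frac12\delta^{3/16}>2\delta$. A certificate with slack below $L_+-L_-$ would give a test with both errors at most $\delta$. Therefore
$$w^*\ge\frac{H-T+1}{4}\min\Big\{u^k,\ \frac1{\sqrt{\bar m}}\Big(\frac{gnH}{20000k}\Big)^{k/2}\Big\}.\tag{6}$$

**Step 5: compare with $\Psi$.** If $k\le d\lceil H/2\rceil$, then $H-T+1\ge H/2$. By (4), the right side of (6) is at least $H/8$ times the $k$th term of $\Psi(10^{-5}g)$.

Otherwise $k>dH/2$. Then $b_k(g)<4g\le2$, so $u\ge b_k(g)/6400$. Also $H-T+1=1\ge H2^{-k}$. Absorbing $2^{-k}$ changes the constants $6400$ and $20000$ to $12800$ and $80000$. Both are below $10^5$, so the same conclusion holds. Now maximize over $k$.

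**Step 6: fully logged states.** Draw an index $\iota$ uniformly from $\{1,\dots,W\}$ at the start of each episode. Store the state as $\iota$ together with the flags and the reward bit, XORed with a mask $\omega(\iota,t)$. For each fixed $\omega$, the game has the same loss and order as before.

Average over uniformly random $\omega$. Conditional on the $m$ indices being distinct, the masked bits are uniform and independent of the actions and rewards. A certificate for all the masked games would thus give a randomized certificate for the two original games, with error at most $\delta/(1-m^2/W)$. The testing inequality in Step 4 is strict, so (6) persists for sufficiently large $W$. $\square$

## A.5 Prefix-dependent committees

*Proof of the lower bound in Proposition 2.* Let $q=\lceil gn/2\rceil$. At each step, process the agents in order. Each fails with probability $g$ until $q$ have failed, and none fails afterwards. By the Chernoff bound, $|F_t|=q$ except with probability at most $e^{-gn/8}\le1/2$.

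Both games have one flag and pay one at each step that it survives. In the first, a live flag dies with probability $\varphi_d(|F_t|/n)$. In the second, it dies with probability $\kappa=\varphi_d(q/n)$ regardless of the actions. Both have uniform order $d$, and the second has loss zero.

Lemma 3 gives $\kappa\ge\min\{1,gd^2\}/17$. In the first game, the controller's per-step death probability is some $\kappa'\ge\kappa/2$. By concavity, its loss is
$$\sum_{j=1}^H\big(1-(1-\kappa')^j\big)\ge\frac H2\big(1-e^{-\kappa'H}\big)\ge\frac H{136}\min\{1,gd^2H\}.$$

The two full logs can be coupled to agree unless some step misses the quota. Their total variation distance is thus at most $mHe^{-gn/8}\le1/2$. A certificate with slack below the displayed loss would force that distance to be at least $1-2\delta\ge3/4$. $\square$
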